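# On the Cost of Exceeding the Weisfeiler-Lehman Test with Arbitrary Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Lehman (WL) hierarchy bounds the expressive power of graph neural networks assembled from equivariant layers. We show that it also bounds networks with no built-in symmetry. Consider any network of bounded depth and bounded weight norms, with arbitrary wiring and analytic activations; products, attention and normalization are allowed. Suppose it has $o(n^{k+1})$ units and its invariance error on a random $n$-node graph is superpolynomially small. We prove that, on all graphs, it is within $o(1)$ of a function determined by $k$-WL. The threshold $n^{k+1}$ is sharp, and no complexity assumption is used. This gives an equivalence between isomorphism testing and function approximation at every polynomial budget. For exactly invariant models that are consistent across graph sizes, we then remove the bounds on weights and depth. Separating even one pair of 1-WL-equivalent graphs costs as much as matrix multiplication, and exceeding Ring-GNN costs as much as counting 4-cliques.

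## 1 Introduction

Chen, Villar, Chen and Bruna [6] proved that a class of invariant functions on graphs, followed by a feed-forward network, is universal exactly when it separates non-isomorphic graphs. They compared classes through the sigma-algebras they generate, with the aim of organizing the many existing Graph Neural Networks (GNNs). They also showed that the 2-Invariant Graph Network (2-IGN), whose cost is quadratic, confuses all regular graphs of a given size and degree. Their Ring-GNN does better by multiplying matrices.

Their framework applies to any class of invariant functions, but the resulting taxonomy has been filled in one architecture at a time. Each upper bound follows the equivariant layers of a model and simulates them by a WL test. This leaves a basic question open. Is the WL hierarchy a limit on invariant models of a given cost, or only on the way they are usually built? A network might use node positions, share no weights, and learn invariance from data. The layerwise argument says nothing about such a network.

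We answer this question in two settings, both with analytic activations. The table gives the cost at which each level can first be exceeded. Here $\omega$ is the exponent of matrix multiplication, and $\omega(K_4)$ and $\omega_k$ are exponents of pattern counting defined in Section 4.

| Level to be exceeded | Bounded networks (units) | Unrestricted consistent families (weights) |
|---|---|---|
| 1-WL, 2-IGN | $\Theta(n^3)$ | $n^{\omega}$ |
| 3-WL, Ring-GNN | $\Theta(n^4)$ | $n^{\omega(K_4)}$ |
| $k$-WL, $k$-IGN | $\Theta(n^{k+1})$ | $n^{\omega_k}$ |

The main contributions are the following.

- We prove that bounded, approximately invariant networks with $o(n^{k+1})$ units are asymptotically no stronger than $k$-WL (Theorem 1). The size threshold and the form of the dependence on the invariance error are both optimal (Proposition 1).
- We characterize the continuous graph parameters that such networks can approximate at each polynomial size (Theorem 2).
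- With unrestricted weights and depth, we identify the exponent needed to exceed each WL level. In particular, 2-IGN and Ring-GNN are optimal among all smooth consistent models in their cost ranges (Theorems 3 and 4).

## 2 Related Work

**GNNs and isomorphism tests.** Message passing is bounded by 1-WL [19, 24]. The $k$-IGN model matches $k$-WL, and second-order models with matrix products match 3-WL [2, 12, 17]. The most general bounds of this kind concern symmetric circuits, in which each relabeling of the input extends to an automorphism of the circuit [1, 8]. Bhattacharyya [4] develops that framework for neural networks. All of these results assume a symmetric computation, whereas we assume only a nearly invariant output. Sampled relational pooling [20] gives up exact invariance to gain power, and Proposition 1 uses the same device.

**From invariant functions to equivariant layers.** Shahverdi, Marchetti, Bökman and Kohn [22] show that an equivariant network with identifiable parameters is layerwise equivariant. Identifiability is known for particular activations, such as tanh [23]. That route needs exact invariance on real inputs. The networks of Theorem 1 need not be identifiable, and their invariance is approximate and measured only on unweighted graphs.

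**Complexity of homomorphism polynomials.** Komarath, Pandey and Rahul [13] obtain tight bounds for monotone circuits by turning parse trees into tree decompositions. We borrow that step. Our networks allow cancellation and need not compute any prescribed polynomial, and Lemma 2 is the new argument that handles this. Miller [18] proved a related cubic bound for matrix multiplication under a strong numerical stability requirement.

Section 4 builds on the principle of Curticapean, Dell and Marx [7] that a combination of homomorphism counts is as hard as its hardest term. Dwivedi, Pago and Seppelt [11] develop it for algebraic circuits, with constant-depth reductions and conditional superpolynomial bounds. Lemma 4 is a version for analytic networks that preserves the exponent of the cost.

## 3 Network Size, Isomorphism Testing and Approximation

**Notations.** Let $E_n$ be the set of unordered pairs in $[n]$. A weighted graph is a point $x\in Q_n:=[-1,1]^{E_n}$, also viewed as a symmetric matrix with zero diagonal. In this section, unweighted graphs are encoded as points of $\{\pm1\}^{E_n}$, with $+1$ marking an edge.

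A *pattern* is a loopless multigraph $H$ without isolated nodes. We write $\operatorname{tw}(H)$ for its treewidth, and set

$$\hom(H,x)=\sum_{\iota:V(H)\to[n]}\ \prod_{ab\in E(H)}x_{\iota(a)\iota(b)},\qquad t(H,x)=n^{-|V(H)|}\hom(H,x).$$

We number the WL tests as in [6]. For $k\ge2$, the relation $x\equiv_k x'$ of $k$-WL equivalence is equivalence in $k$-variable counting logic, with weights read as edge colors. On unweighted graphs, 2-WL has the power of 1-WL and 2-IGN, and 3-WL has the power of Ring-GNN. We use two known results.

**Fact 1** [9, 10]. *If $x\equiv_kx'$, then $\hom(H,x)=\hom(H,x')$ whenever $\operatorname{tw}(H)<k$. For $0/1$ adjacency matrices of equal size, the converse holds.*

**Fact 2** [21]. *If $F$ is a simple graph with $\operatorname{tw}(F)\ge k$, there are $0/1$ adjacency matrices $x\equiv_kx'$ with $\hom(F,x)\ne\hom(F,x')$.*

**Definition 1.** A **smooth network** is a finite sequence of units

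$$h=\varphi_h(u_h),\qquad u_h=b_h+\sum_g a_{hg}\,g,$$

where $g$ ranges over the inputs $x_e$ and the earlier units. Each $\varphi_h$ is real-analytic on an open interval containing $u_h(Q_n)$. The last unit is the output $f$. The depth is the largest number of units on a path of nonzero weights.

**Definition 2.** For $B\ge1$, a smooth network is **$(B,\Delta)$-bounded** if it has depth at most $\Delta$ and every unit satisfies

$$\sum_g|a_{hg}|\le B,\qquad |\varphi_h^{(j)}|\le j!\,B^j\ \text{ on }u_h(Q_n)\text{ for all }j\ge1.$$

A family of networks is bounded if $B$ and $\Delta$ do not depend on $n$.

**Definition 3.** The **invariance error** of $f$ is $\eta(f)=\mathbb E\,|f(x)-f(\pi\cdot x)|$, where $x\in\{\pm1\}^{E_n}$ and $\pi\in S_n$ are uniform and independent.

**Remark 1.** Fan-in and biases are unrestricted, and each unit may have its own activation. Products are available through $4ab=(a+b)^2-(a-b)^2$. Softmax attention is a quotient of two averages, and layer normalization with a positive stabilizing constant is analytic. Definition 2 therefore covers mean-aggregation versions of message passing, $k$-IGN and Ring-GNN, as well as Transformers. For these models it requires analytic activations, fixed depth and channel dimension, and bounded parameters. Arbitrary bounded positional encodings may be supplied as biases.

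### 3.1 Approximately invariant networks

**Theorem 1.** *Fix $B,\Delta\ge 1$ and put $\Lambda=(2B^2)^\Delta$. There are constants $C>0$ and $\theta,\alpha\in(0,1)$, depending only on $B$ and $\Delta$, with the following property. Let $n\ge3$ and $k\ge2$. Let $f$ be a $(B,\Delta)$-bounded network with $s$ units and invariance error $\eta$, and put*

$$\varepsilon=\big(s/n^{k+1}\big)^{1/(k+1)}.$$

*(a) For every integer $d\ge0$ there is a function $p=c_0+\sum_Hc_H\,t(H,\cdot)$ such that*

$$\max_{x\in\{\pm1\}^{E_n}}|f(x)-p(x)|\le C\big(\theta^d+(16\Lambda)^d\varepsilon+n^{2d}\eta\big).$$

*The sum is over simple patterns with at most $d$ edges and treewidth less than $k$, and $\sum_H|c_H|\le\Lambda^d$.*

*(b) For all unweighted graphs $x\equiv_kx'$,*

$$|f(x)-f(x')|\le C\big(\varepsilon^{\alpha}+\eta^{\alpha/\log n}\big).$$

The last bound tends to zero when $s=o(n^{k+1})$ and $\eta$ decays faster than every power of $n$. Invariance is assumed only on average, while the conclusion holds for every pair of equivalent graphs.

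For example, a bounded Transformer with one token per node has $O(n^2)$ units. Suppose training makes it invariant to this accuracy. Then, whatever fixed positional encodings it uses, its margin on 1-WL-equivalent graphs tends to zero.

The proof is in Appendix A. We attach a small set of nodes to each unit. Apart from a small total mass, every low-degree Fourier coefficient of $f$ on a subgraph of treewidth at least $k$ involves $k+1$ nodes from one such set. If $s=o(n^{k+1})$, most relabelings of the subgraph do not have this property. Invariance makes the coefficient nearly the same on all relabelings, so it must be small on all of them.

### 3.2 Sharpness

**Proposition 1.** *For each $k\ge2$ there are $\delta,B,\Delta$ and, for all large $n$, unweighted graphs $x_n\equiv_kx_n'$ such that the following hold. Each margin holds between all relabelings of the two graphs.*

*(a) An exactly invariant $(B,\Delta)$-bounded network with $O(n^{k+1})$ units separates them with margin $\delta$.*

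*(b) For each integer $1\le L\le n$, a $(B,\Delta)$-bounded network with $O(n^2)$ units and $\eta\le n^{-L/2}$ separates them with margin $\delta4^{-L}$.*

*(c) If one unit of such a network may be a ReLU, margin $\delta/4$ is possible with $O(n^2)$ units and $\eta\le e^{-\Omega(n^2)}$.*

By (a), the size threshold is exact. By (b), the term $\eta^{\alpha/\log n}$ is optimal up to the value of $\alpha$. By (c), analyticity cannot be dropped.

### 3.3 Function approximation at a given size

Let $\Phi$ be a graph parameter that extends continuously to the space of graphons with the cut distance [16]. We say that a type of network *approximates* $\Phi$ if, for each $\delta>0$, some bounded family of that type is within $\delta$ of $\Phi$ on all sufficiently large unweighted graphs.

**Theorem 2.** *For $k\ge2$, the following are equivalent.*

1. *$\Phi(W)=\Phi(W')$ whenever the graphons $W,W'$ have equal homomorphism densities for all simple graphs of treewidth less than $k$.*
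2. *Exactly invariant networks with $O(n^k)$ units approximate $\Phi$.*
3. *Networks with $o(n^{k+1})$ units and superpolynomially small invariance error approximate $\Phi$.*

In view of Fact 1, the first condition is the limiting form of $k$-WL invariance. Approximation power is thus a step function of size. No choice of architecture gains anything between $n^k$ and $o(n^{k+1})$ units.

## 4 Unrestricted Weights and the Optimality of Ring-GNN

The subcubic cost of Ring-GNN comes from fast matrix multiplication. By Theorem 1, bounded networks cannot reproduce this speed-up. We now allow arbitrary weights and depth, measure cost by the number of nonzero weights, and require exact invariance on $Q_n$.

For a simple pattern $F$, orient its edges and give each edge $e$ its own $m\times m$ matrix of variables $Y^e$. Put

$$T_{F,m}(Y)=\sum_{\iota:V(F)\to[m]}\ \prod_{e=uv\in E(F)}Y^e_{\iota(u)\iota(v)}.$$

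Let $\omega(F)$ be the infimum of all $\beta$ such that $T_{F,m}$ has real arithmetic circuits of size $O(m^\beta)$. Set $\omega_k=\inf\{\omega(F):\operatorname{tw}(F)\ge k\}$.

### 4.1 Models that are consistent across sizes

The next definition follows the compatibility conditions used to study transferability [14].

**Definition 4.** A family $(f_n)$ of invariant smooth networks is **consistent** if $f_{qn}(x^{(q)})=f_n(x)$ for all $n,q$ and $x\in Q_n$. Here $x^{(q)}$ is either always $x$ padded with zero rows and columns, or always $x\otimes J_q$, where $J_q$ is the all-ones matrix.

The condition concerns only the functions. The networks for different $n$ may be unrelated.

**Theorem 3.** *(a) Let $k\ge2$. The infimum of all $\beta$ such that some consistent family with $O(n^\beta)$ weights separates some pair $x\equiv_kx'$ equals $\omega_k$. Moreover, $\omega_2=\omega$ and $\omega_3=\omega(K_4)$.*

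*(b) For all $\beta$ and $\Delta$ there is a $k$ such that no consistent family of depth at most $\Delta$ with $O(n^\beta)$ weights separates any pair $x\equiv_kx'$.*

Let $\mathcal C_\beta$ be the class of all consistent families with $O(n^\beta)$ weights. Following [6], write $\sigma(\mathcal C)$ for the sigma-algebra that a class generates on the $0/1$ adjacency matrices of a given size.

**Corollary 1.** *At every graph size,*

$$\sigma(\mathcal C_\beta)=\begin{cases}\sigma(\text{2-IGN})&\text{if }2\le\beta<\omega,\\ \sigma(\text{Ring-GNN})&\text{if }\omega<\beta<\omega(K_4).\end{cases}$$

*Proof.* Theorem 3 gives the inclusions from left to right. For a forest $F$, eliminating leaves computes $\hom(F,\cdot)$ with $O(n^2)$ operations. If $\operatorname{tw}(F)\le2$, eliminating nodes of degree at most two uses a constant number of matrix products and $O(n^2)$ further operations. These families are consistent under padding, so Fact 1 gives the reverse inclusions. ∎

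The first range is empty only if $\omega=2$. The second is empty only if counting 4-cliques has the same exponent as counting triangles.

### 4.2 Models on a single graph size

Consistency can be replaced by a quantitative form of analyticity. Call $f$ **$(\rho,M)$-stable** if, for each $x\in Q_n$, the function $t\mapsto f(tx)$ extends holomorphically to the $\rho$-neighborhood of $[-1,1]$ in $\mathbb C$ and is bounded there by $M$.

**Theorem 4.** *For each $\rho>0$ there are $C,c>0$ such that the following hold for invariant $(\rho,M)$-stable smooth networks $f$.*

*(a) Fix $0<\gamma<1$. If $n$ is large and $f$ has at most $n^{\omega-\gamma}$ weights, then $|f(x)-f(x')|\le CM\exp(-cn^{\gamma/6})$ whenever $x\equiv_2x'$.*

*(b) Fix $\beta$ and $\Delta$. There is a $k$ such that, if $n$ is large and $f$ has depth at most $\Delta$ and at most $n^\beta$ weights, then $|f(x)-f(x')|\le CM\exp(-c\sqrt n)$ whenever $x\equiv_kx'$.*

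Part (a) applies to any two regular graphs of equal size and degree, including the Circular Skip Link graphs studied in [6]. For fixed $\rho$ and polynomially bounded $M$, telling them apart with an inverse-polynomial margin costs $n^{\omega-o(1)}$. Theorems 3 and 4 are proved in Appendix B.

## 5 Conclusions

For the smooth models considered here, invariance and cost together force the WL hierarchy, whatever the architecture. The matrix product in Ring-GNN also turns out to be necessary: a consistent model that improves on 2-IGN can be converted into a matrix multiplication algorithm with the same exponent.

The results have limits. They do not cover ReLU networks, for which Theorem 1 is false. Theorem 1 is informative mainly on dense graphs, and its constants deteriorate quickly with depth. It is not known whether $\omega_k\to\infty$, which is an open problem in algebraic complexity. Finally, we do not know whether Theorem 4(b) holds with exact equality and without the stability assumption.

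## Appendix A. Proofs for Section 3

### A.1 Three lemmas

Fix a $(B,\Delta)$-bounded network with output $f$. We regard a set $S\subseteq E_n$ as a graph on the set $V(S)$ of its endpoints, and write $x^S=\prod_{e\in S}x_e$ and $\partial_S=\prod_{e\in S}\partial/\partial x_e$. Let

$$\tilde f(x)=\sum_S\hat f(S)\,x^S$$

be the multilinear polynomial that agrees with $f$ on $\{\pm1\}^{E_n}$. Below, graphs have *nodes* and trees have *vertices*.

A **derivation** of an input or unit $g$ is a finite rooted ordered tree whose root is labeled $g$. Its leaves are labeled by inputs and its internal vertices by units. A child of a vertex labeled $h$ may be labeled $g'$ only if $a_{hg'}\ne0$. The **mass** of a derivation is the product of a factor $B|a_{hg'}|$ for each parent-child pair and a factor $1/\Lambda$ for each leaf.

A **branch at $h$** is a derivation of such a $g'$ together with the tree edge joining it to a parent labeled $h$. Its mass includes the factor for that edge.

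For $S\ne\emptyset$, let $\mu_g(S)$ be the total mass of the derivations of $g$ whose leaves list $S$ without repetition.

**Lemma 1.** *The derivations of any $g$ have total mass at most $1$. For $S\neq\emptyset$, we have $|\partial_S\tilde f|\le\Lambda^{|S|}\mu_f(S)$ on $Q_n$. In particular, $|\hat f(S)|\le\Lambda^{|S|}\mu_f(S)$.*

*Proof.* Let $M_g$ be the total mass of the derivations of $g$, and $A_h$ that of the branches at $h$. Inputs have $M_g=1/\Lambda$, and

$$A_h=B\sum_g|a_{hg}|M_g,\qquad M_h=\sum_{j\ge1}A_h^j.$$

We claim that $M_h\le(2B^2)^i/\Lambda$ for a unit of depth $i\le\Delta$. By induction, $A_h\le(2B^2)^i/(2\Lambda)\le1/2$, and hence $M_h\le2A_h$. This proves the claim and the first assertion.

Next we show by induction that $|\partial_Sg|\le\Lambda^{|S|}\mu_g(S)$ on $Q_n$. This is clear for inputs. For a unit, the chain rule gives

$$\partial_Sh=\sum_{P}\varphi_h^{(|P|)}(u_h)\prod_{I\in P}\partial_Iu_h,\tag{1}$$

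where $P$ ranges over the set partitions of $S$. Therefore

$$|\partial_Sh|\le\Lambda^{|S|}\sum_P|P|!\prod_{I\in P}\Big(B\sum_g|a_{hg}|\,\mu_g(I)\Big)=\Lambda^{|S|}\mu_h(S).$$

The equality holds because a derivation of $h$ is an ordered list of branches.

Finally, $\partial_S\tilde f$ is multilinear in the coordinates outside $S$, so its absolute value is largest when they are all $\pm1$. At such a point it equals the average of $\partial_Sf$ over $x_S\in[-1,1]^S$, by the fundamental theorem of calculus. The last assertion follows from $\hat f(S)=\partial_S\tilde f(0)$. ∎

**Lemma 2.** *Let $k\ge2$, $d\ge1$ and $\tau>0$. There are sets $L_h\subseteq[n]$, one for each unit, with $|L_h|\le2d/\tau$ and the following property. Call $S$ covered if $|V(S)\cap L_h|\ge k+1$ for some $h$. Then*

$$\sum_{\substack{|S|\le d,\ \operatorname{tw}(S)\ge k\\ S\text{ not covered}}}|\hat f(S)|\le2\Delta d^2\tau\Lambda^d.$$

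*Proof.* A leaf labeled $x_e$ *touches* the two endpoints of $e$. Let $A_h(v)$ be the total mass of the branches at $h$ that have at most $d$ leaves and touch the node $v$. Define

$$L_h=\{v:A_h(v)>\tau A_h\}.$$

Since $\sum_vA_h(v)\le2dA_h$, we have $|L_h|\le2d/\tau$.

Call a derivation of $f$ *bad* if it has at most $d$ leaves and contains a branch, at a vertex labeled $h$ say, such that some $v\notin L_h$ is touched both inside and outside that branch.

*Step 1: bad derivations have total mass at most $2\Delta d^2\tau$.* A *context* is a derivation of $f$ with one branch removed and its position marked. If the parent of that position is labeled $h$, inserting any branch at $h$ gives a derivation of $f$, and the masses multiply.

A context with fewer than $d$ leaves touches at most $2d$ nodes. For each of these nodes outside $L_h$, the branches with at most $d$ leaves that touch it have mass at most $\tau A_h$. The bad derivations therefore have total mass at most

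$$2d\tau\sum_{\Gamma}\operatorname{mass}(\Gamma)\,A_{h(\Gamma)},$$

where $\Gamma$ ranges over the contexts with fewer than $d$ leaves.

The last sum counts each derivation of $f$, with its mass, once for every branch that has fewer than $d$ leaves outside it. Branches starting at the same level of a tree are disjoint, and each contains a leaf. So a level containing such a branch has at most $d$ branches in all. There are at most $\Delta$ levels, and Lemma 1 bounds the sum by $\Delta d$.

*Step 2: if $|S|\le d$, $\operatorname{tw}(S)\ge k$ and $S$ is not covered, then every derivation of $f$ listing $S$ is bad.* Suppose one is not. For each $v\in V(S)$, take the smallest subtree containing all leaves that touch $v$, and put $v$ in the bag of every vertex of that subtree. This is a tree decomposition of $S$.

The bag of a leaf has two elements. Suppose $v$ lies in the bag of an internal vertex labeled $h$. That vertex is then on the path between two leaves touching $v$, so one of its branches contains exactly one of these two leaves. As the derivation is not bad, $v\in L_h$.

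Every internal bag is thus contained in some $V(S)\cap L_h$ and has at most $k$ elements. Hence $\operatorname{tw}(S)<k$, a contradiction.

The two steps and the bound $|\hat f(S)|\le\Lambda^d\mu_f(S)$ prove the lemma. ∎

The third lemma is a standard continuation argument, familiar from Barvinok's interpolation method [3].

**Lemma 3.** *For each $\rho>0$ there are $\theta\in(0,1)$ and numbers $\lambda_{j,d}\in[0,1]$ with the following property. Let $G$ be holomorphic and bounded by $M$ on the $\rho$-neighborhood of $[-1,1]$, with Taylor coefficients $G_j$ at $0$. Then, for every $d\ge0$,*

$$\Big|G(1)-\sum_{j\le d}\lambda_{j,d}G_j\Big|\le\frac{M\theta^{d+1}}{1-\theta}.$$

*Proof.* Put

$$\psi(z)=\tfrac\rho2\operatorname{artanh}z,\qquad r_0=\tanh(2/\rho),\qquad r_1=\tanh(2/\rho+1),\qquad\theta=r_0/r_1.$$

The Taylor coefficients of $\psi$ are nonnegative, $\psi(0)=0$ and $\psi(r_0)=1$. For $|z|\le r_1$ we have $|\psi(z)|\le1+\rho/2$ and $|\operatorname{Im}\psi(z)|\le\pi\rho/8$, so $\psi(z)$ lies in the given neighborhood.

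By Cauchy's estimate, the $i$th Taylor coefficient of $G\circ\psi$ has absolute value at most $Mr_1^{-i}$. Truncating its series at degree $d$ and evaluating at $r_0$ therefore approximates $G(1)$ with the stated error. The truncated value is $\sum_{j\le d}\lambda_{j,d}G_j$, where

$$0\le\lambda_{j,d}:=\sum_{i\le d}r_0^i\,[z^i]\psi(z)^j\le\psi(r_0)^j=1.\qquad∎$$

### A.2 Proof of Theorem 1

*Reduction to low degree.* Fix $x\in\{\pm1\}^{E_n}$ and let $G(t)=\tilde f(tx)-\hat f(\emptyset)$. For $t\in[-1,1]$ and $j\ge1$, Lemma 1 gives

$$\frac{|G^{(j)}(t)|}{j!}\le\sum_{|S|=j}|\partial_S\tilde f(tx)|\le\Lambda^j.$$

Since $G(0)=0$, it follows that $|G|\le\Lambda$ on $[-1,1]$. Taylor expansion then gives $|G|\le\Lambda+1$ on the $1/(2\Lambda)$-neighborhood of this interval. By Lemma 3,

$$\Big|f(x)-\hat f(\emptyset)-\sum_{1\le|S|\le d}\lambda_{|S|,d}\,\hat f(S)\,x^S\Big|\le\frac{(\Lambda+1)\theta^{d+1}}{1-\theta}.\tag{2}$$

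This proves (a) for $d=0$. Assume now that $d\ge1$.

*Symmetrization.* Let $\bar a(S)$ be the average of $\hat f$ over all relabelings of $S$. It is the Fourier coefficient at $S$ of $x\mapsto\mathbb E_\pi f(\pi\cdot x)$, so $|\hat f(S)-\bar a(S)|\le\eta$. There are at most $n^{2d}$ sets of size at most $d$, and hence

$$\sum_{|S|\le d}|\hat f(S)-\bar a(S)|\le n^{2d}\eta.\tag{3}$$

*Removing high treewidth.* Apply Lemma 2 with $\tau=8d^2\varepsilon$, and let $|S|\le d$. A uniformly random relabeling of $S$ contains $k+1$ prescribed nodes with probability at most $(2d/n)^{k+1}$. It is therefore covered with probability at most

$$s\Big(\frac{2d}{\tau}\Big)^{k+1}\Big(\frac{2d}{n}\Big)^{k+1}=\Big(\frac{4d^2\varepsilon}{\tau}\Big)^{k+1}\le\frac12.$$

So at least half of each relabeling orbit is not covered. Since $\bar a$ is constant on orbits, Lemma 2 and (3) give

$$\sum_{\substack{|S|\le d\\ \operatorname{tw}(S)\ge k}}|\bar a(S)|\ \le\ 2\!\!\sum_{\substack{|S|\le d,\ \operatorname{tw}(S)\ge k\\ S\text{ not covered}}}\!\!|\bar a(S)|\ \le\ 32\Delta d^4\Lambda^d\varepsilon+2n^{2d}\eta.\tag{4}$$

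*The remaining terms.* For each simple pattern $H$ with $1\le|E(H)|\le d$ and $\operatorname{tw}(H)<k$, put

$$c_H=\lambda_{|E(H)|,d}\sum_{S\cong H}\hat f(S),$$

and let $c_0=\hat f(\emptyset)$. Lemma 1 gives $\sum_H|c_H|\le\Lambda^d$.

The sum $\sum_{S\cong H}\lambda_{|S|,d}\,\bar a(S)x^S$ equals $c_H$ times the average of $\prod_{ab\in E(H)}x_{\iota(a)\iota(b)}$ over injective maps $\iota$. A uniformly random map fails to be injective with probability at most $2d^2/n$. This average is therefore within $4d^2/n$ of $t(H,x)$.

Combining this with (2), (3) and (4), we obtain

$$|f(x)-p(x)|\le\frac{(\Lambda+1)\theta^{d+1}}{1-\theta}+3n^{2d}\eta+32\Delta d^4\Lambda^d\varepsilon+\frac{4d^2\Lambda^d}{n}.$$

Since $d^4\le16^d$ and $\varepsilon\ge1/n$, part (a) follows.

*Part (b).* By Fact 1, $p(x)=p(x')$. If $\varepsilon\ge1$ or $\eta\ge1$, take $d=0$. Otherwise take

$$d=\Big\lfloor\min\Big\{\frac{\log(1/\varepsilon)}{2\log(16\Lambda)},\ \frac{\log(1/\eta)}{4\log n}\Big\}\Big\rfloor,$$

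where the second entry is infinite if $\eta=0$. Then $(16\Lambda)^d\varepsilon\le\varepsilon^{1/2}$ and $n^{2d}\eta\le\eta^{1/2}$. Also $\theta^{d+1}\le\varepsilon^\alpha+\eta^{\alpha/\log n}$ for some $\alpha\in(0,1/2]$ depending only on $\Lambda$. Enlarging $C$ completes the proof. ∎

### A.3 Proof of Proposition 1

Fact 2, applied to $K_{k+1}$, gives two $k$-WL-equivalent graphs on some number $v$ of nodes with different numbers of $(k+1)$-cliques. Replace each node by $\lfloor n/(2v)\rfloor$ non-adjacent twins, and add isolated nodes to reach size $n$. By Fact 1, the resulting graphs $x_n,x_n'$ are still equivalent.

Let $\kappa(x)$ be the fraction of $(k+1)$-sets that are cliques, and let $\nu(x)$ be the mean of the coordinates of $x$. For some $\delta>0$ and all large $n$,

$$|\kappa(x_n)-\kappa(x_n')|\ge3\delta,\qquad \nu(x_n)=\nu(x_n')\le-\tfrac12.$$

(a) The function $\kappa$ is an average of $\binom n{k+1}$ products, each with a constant number of factors $(1+x_e)/2$.

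(b) Sample $O(n^2/\delta^2)$ sets of size $k+1$. By Hoeffding's inequality and a union bound over the $2^{|E_n|}$ graphs, some sample has clique frequency $\tilde\kappa$ within $\delta$ of $\kappa$ on every graph. Take $f=\tilde\kappa\cdot(\nu/2)^L$, which has the required margin.

The activation $\varphi(t)=(t/2)^L$ satisfies $|\varphi^{(j)}|/j!\le\binom Lj2^{-L}\le1$ on $[-1,1]$. Hence $B$ and $\Delta$ do not depend on $L$. Since $\nu$ is invariant, $0\le\tilde\kappa\le1$ and $|E_n|\ge n^2/4$, Khintchine's inequality gives

$$\eta\le\mathbb E|\nu/2|^L\le(\sqrt L/n)^L\le n^{-L/2}.$$

(c) Take $f=\tilde\kappa\cdot\max(0,-\nu-1/4)$. The margin is at least $\delta/4$, and $\eta\le\Pr[\nu<-1/4]\le e^{-|E_n|/32}$. ∎

### A.4 Proof of Theorem 2

$(1)\Rightarrow(2)$. The graphon space is compact and homomorphism densities are continuous on it [16]. The densities of graphs of treewidth less than $k$ span a unital algebra, because this class is closed under disjoint union. Apply the Stone-Weierstrass theorem on the quotient space that these densities define. It shows that $\Phi$ is a uniform limit of their linear combinations.

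Dynamic programming on a tree decomposition computes each such density with a constant number of tables. Each table has at most $n^k$ entries in $[0,1]$, obtained by products and averages. This is a bounded, exactly invariant network with $O(n^k)$ units.

$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Choose $n$-node graphs $x_n\to W$ and $x_n'\to W'$. Up to $O(1/n)$, the density $t(H,\cdot)$ in the $\pm1$ encoding is a fixed linear combination of ordinary densities of subgraphs of $H$. Hence $t(H,x_n)-t(H,x_n')\to0$ for every simple $H$ of treewidth less than $k$.

Fix $\delta$ and a family approximating $\Phi$ to within $\delta$. Apply Theorem 1(a) with $d$ fixed. The coefficients $c_H$ stay bounded, while $\varepsilon\to0$ and $n^{2d}\eta\to0$. It follows that $|\Phi(W)-\Phi(W')|\le2\delta+2C\theta^d$. Let $d\to\infty$, and then $\delta\to0$. ∎

## Appendix B. Proofs for Section 4

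We measure arithmetic circuits by their number of wires. Product-depth is the largest number of product gates on a path. Two known lower bounds are needed.

**Fact 3** (see [5]). *We have $\omega(K_3)=\omega$, and every circuit for $T_{K_3,m}$ has size $\Omega(m^\omega)$.* The lower bound combines the Baur-Strassen theorem with the fact that $m\times m$ matrix multiplication has tensor rank at least $m^\omega$.

**Fact 4** [15]. *For every $\Delta$ and $\beta$ there is an $\ell$ such that, for all large $m$, circuits of product-depth $\Delta$ computing an entry of the product of $\ell$ generic $m\times m$ matrices have size greater than $m^\beta$.* The same bound holds for $T_{F,m}$ when $F$ is the path with $\ell$ edges, since setting some variables to zero yields that entry.

Let $f^{[d]}$ be the degree-$d$ part of the Taylor series of $f$ at $0$. If $f$ is invariant and $n\ge2d\ge2$, there is a unique expansion

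$$f^{[d]}=\sum_Hc_H\hom(H,\cdot)\tag{5}$$

over isomorphism types of patterns with $d$ edges. Indeed, the orbit sums of monomials form a basis indexed by these patterns. Each $\hom(H,\cdot)$ is a positive multiple of the orbit sum of $H$, plus orbit sums of patterns with fewer nodes. We say that $H$ *occurs* in $f^{[d]}$ if $c_H\ne0$.

### B.1 Extracting a pattern

**Lemma 4.** *Let $F$ be a simple pattern with $\ell$ edges. Let $f$ be an invariant smooth network with $w$ weights and depth $\Delta$. Suppose that a pattern with an $F$-minor occurs in $f^{[d]}$, and that $n\ge4\ell dm$. Then $T_{F,m}$ has a circuit of size $O_F(d^2w)$ and product-depth at most $\Delta$.*

*Proof.* Among the occurring patterns with an $F$-minor, choose $H_0$ with the most nodes. Fix disjoint trees $R_u\subseteq H_0$ for $u\in V(F)$. For each edge $e=uv$ of $F$, fix an edge $\bar e$ of $H_0$ oriented from $R_u$ to $R_v$. Orient the other edges arbitrarily.

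*Step 1: a substitution.* Put $N=2\ell m$ and identify $V(H_0)\times[N]$ with a subset of $[n]$. Give each edge $j$ of $H_0$ a scalar $z_j$ and an $N\times N$ matrix

$$Z_j=\begin{cases}Y^e&\text{if }j=\bar e,\\ I_N&\text{if }j\text{ lies in a tree }R_u,\\ J_N&\text{otherwise.}\end{cases}$$

Build $x(z,Y)$ from the zero matrix as follows: for each edge $j=ab$, add $z_jZ_j$ to block $(a,b)$ and its transpose to block $(b,a)$. Let $\Psi_z(Y)$ be the part of $f^{[d]}(x(z,Y))$ that has degree exactly one in each matrix $Y^e$.

For a partition $P$ of the $2\ell$ edge ends of $F$, let $T_P(Y)$ be the sum of products of one entry from each $Y^e$, over all index choices that are constant on the blocks of $P$. Let $P_F$ group the ends by their node in $F$. Then $T_{P_F}=T_{F,N}$.

Now expand $\hom(H,x(z,Y))$. Its terms are indexed by maps $H\to H_0$ on nodes and edges that respect endpoints. A map contributes to $\Psi_z$ when each $\bar e$ has exactly one preimage.

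For such a map, consider the spanning subgraph of $H$ formed by the edges sent into the trees $R_u$. The identity matrices force the index in $[N]$ to be constant on each component of this subgraph. The term is therefore a monomial in $z$, times a power of $N$, times $T_P(Y)$, where $P$ groups the ends by component. A component containing an end maps into a single tree $R_u$, so $P$ refines $P_F$. Collecting terms gives polynomials $\gamma_P$ with

$$\Psi_z(Y)=\sum_{P\text{ refining }P_F}\gamma_P(z)\,T_P(Y).$$

*Step 2: $\gamma_{P_F}$ is not the zero polynomial.* Consider its coefficient at $\prod_jz_j$. A contributing map is bijective on edges, and hence surjective on nodes. Because its partition is $P_F$, the components containing ends form an $F$-minor of $H$. By the choice of $H_0$, the map is also injective on nodes, so it is an isomorphism. The coefficient is thus a positive multiple of $c_{H_0}$. Fix a real vector $z$ with $\gamma_{P_F}(z)\ne0$.

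*Step 3: interpolation.* Take $m\times m$ matrices $Y^e$. For $r=1,\dots,2\ell$, substitute $Y^e\otimes J_r$, padded with zeros to size $N$. This turns $T_P$ into $r^{|P|}$ times its $m$-dimensional version. We have $1\le|P|\le2\ell$, and $P_F$ is the only refinement of $P_F$ with $|V(F)|$ blocks. Inverting a Vandermonde matrix expresses $T_{F,m}$ as a linear combination of these $2\ell$ values of $\Psi_z$.

*Step 4: the circuit.* Fix one of these substitutions and call the resulting matrix $x$. For each input, preactivation or unit $g$, expand $g(tx)$ as a formal series in $t$, modulo $t^{d+1}$. For $I\subseteq E(F)$, let $g_I(t)$ be the part that has degree one in $Y^e$ for each $e\in I$ and degree zero in the other matrices. The coefficients of $g_\emptyset$ are real constants, and the desired value of $\Psi_z$ is $[t^d]f_{E(F)}(t)$.

We compute all coefficients of all $g_I$ in the order of the network. Each input that is used, and each weight, costs $O_F(d)$ wires. For a unit and $I\ne\emptyset$, the chain rule (1) gives

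$$h_I(t)=\sum_{P}\varphi_h^{(|P|)}\big((u_h)_\emptyset(t)\big)\prod_{I'\in P}(u_h)_{I'}(t)\pmod{t^{d+1}},$$

where $P$ ranges over the partitions of $I$. The first factor is a series with constant coefficients.

Each summand is a product of at most $\ell+1$ polynomials in $t$ of degree at most $d$. We evaluate them at $(\ell+1)d+1$ points, multiply, and interpolate. This uses $O_F(d^2)$ wires and one layer of product gates. At most $w$ units are nonconstant, so the stated bounds follow. ∎

### B.2 Proof of Theorem 3

Suppose that a consistent family with $O(n^\beta)$ weights separates a pair $x\equiv_kx'$ on $n_1$ nodes. The function $t\mapsto f_{n_1}(tx)-f_{n_1}(tx')$ is analytic on $[-1,1]$ and not identically zero. Hence $f_{n_1}^{[d]}$ separates the pair for some $d\ge1$. Let $n_0\ge2d$ be a multiple of $n_1$.

For every weighted graph $y$, the value $\hom(H,y^{(q)})$ is $\hom(H,y)$ under padding and $q^{|V(H)|}\hom(H,y)$ under duplication. By consistency, an expansion (5) at any size therefore gives an expansion with the same patterns at each divisor of that size.

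Applying this to $n_1\mid n_0$ and using Fact 1, we see that some $H$ with $\operatorname{tw}(H)\ge k$ occurs in $f_{n_0}^{[d]}$. By uniqueness at size $n_0$, the same $H$ occurs in $f^{[d]}_{qn_0}$ for every $q$. As $d$ is fixed, Lemma 4 gives circuits of size $O(m^\beta)$ for $T_{F,m}$, for every simple pattern $F$ that is a minor of $H$.

(a) Taking $F$ to be the simple graph underlying $H$ gives $\beta\ge\omega(F)\ge\omega_k$.

Conversely, let $\operatorname{tw}(F)\ge k$ and $\beta>\omega(F)$. Then $\hom(F,x)=T_{F,n}(x,\dots,x)$ is computed by smooth networks with $O(n^\beta)$ weights, using squares to form products. This family is consistent under padding, and it separates a $k$-WL-equivalent pair by Fact 2.

Substituting identity and all-ones matrices shows that $\omega(F)$ does not increase when passing to a minor. A graph has treewidth at least 2 exactly when it has a $K_3$-minor, and at least 3 exactly when it has a $K_4$-minor. With Fact 3, this gives $\omega_2=\omega$ and $\omega_3=\omega(K_4)$.

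(b) Take $\ell$ from Fact 4 for depth $\Delta$ and exponent $\beta+1$, and put $k=\max(\ell,2)$. A graph with no path of $\ell$ edges has treewidth less than $\ell$, because the root paths of a depth-first search forest form a tree decomposition. So $H$ contains such a path. The circuits above, which have product-depth at most $\Delta$, then contradict Fact 4. ∎

### B.3 Proof of Theorem 4

(a) Suppose that a pattern of treewidth at least 2 occurs in $f^{[d]}$ for some $d\le n^{\gamma/6}$. Apply Lemma 4 with $F=K_3$ and $m=\lfloor n/(12d)\rfloor$. By Fact 3,

$$(n/d)^\omega=O(d^2n^{\omega-\gamma}),\qquad\text{so}\qquad n^\gamma=O(d^5)=O(n^{5\gamma/6}).$$

This is false for large $n$. By Fact 1, the function $G(t)=f(tx)-f(tx')$ therefore has vanishing Taylor coefficients up to degree $\lfloor n^{\gamma/6}\rfloor$. It is bounded by $2M$ on the $\rho$-neighborhood of $[-1,1]$, and Lemma 3 gives the claim.

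(b) Take $\ell$ from Fact 4 for depth $\Delta$ and exponent $2\beta+3$, and put $k=\max(\ell,2)$. Suppose that a pattern of treewidth at least $k$ occurs in $f^{[d]}$ for some $d\le\sqrt n$. As in B.2, it contains the path $F$ with $\ell$ edges.

Lemma 4, with $m=\lfloor\sqrt n/(4\ell)\rfloor$, gives a circuit for $T_{F,m}$ of product-depth at most $\Delta$ and size $O(n^{\beta+1})=O(m^{2\beta+2})$. For large $n$ this contradicts Fact 4. Hence the Taylor coefficients of $G$ vanish up to degree $\lfloor\sqrt n\rfloor$, and Lemma 3 again gives the claim. ∎
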